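\documentclass[reqno,12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\spark}{spark}

\numberwithin{equation}{section}

\begin{document}

\title[Spark-level uniqueness]{Spark-level uniqueness by comparing coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Lai, Li and Mondo says that almost every $s$-sparse vector $x$ is the only $s$-sparse solution of $Av=Ax$ when $s<\spark(A)-1$. We prove it by a single comparison of coefficients. Over the field generated by the entries of $A$, almost every $x$ splits into $1$-sparse components, and the equation $Av=Ax$ holds for each component separately. The definition of the spark then gives $v=x$. The proof has no enumeration of competing supports, no case distinction and no dimension count. We also give a direct proof of the same authors' theorem on the failure of basis pursuit, and answer their question about its complex version.
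\end{abstract}

\maketitle

\section{Introduction}

In compressed sensing one observes $b=Ax$, where $A\in\C^{m\times N}$ with $m<N$, and where $x$ is \emph{$s$-sparse}: its number $\|x\|_0$ of non-zero entries is at most $s$. The two standard ways of looking for $x$ are
\[
(\ell_0):\quad \min_v \|v\|_0\quad\text{subject to } Av=b,
\]
and \emph{basis pursuit},
\[
(\ell_1):\quad \min_v \|v\|_1\quad\text{subject to } Av=b.
\]
Uniqueness for $(\ell_0)$ is governed by
\[
\spark(A)=\min\{\|z\|_0:\ Az=0,\ z\neq0\}.
\]
Applied to a difference of two vectors, this definition reads
\begin{equation}\label{spark}
Au=Aw\ \text{ and }\ \|u\|_0+\|w\|_0<\spark(A)\quad\Longrightarrow\quad u=w.
\end{equation}
Thus every $s$-sparse signal is determined by its measurements when $2s<\spark(A)$; see \cite{DoE}. The main theorem of Lai, Li and Mondo \cite[Theorems 2.1 and 2.5]{LLM} is that $s+1<\spark(A)$ suffices for \emph{almost} every signal.

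\medskip

Earlier results on generic uniqueness include \cite{CR}, \cite{Elad} and \cite{Tropp}. The simplest earlier proof known to us is the subspace argument, as in \cite[Section II]{Tropp}, which is already much shorter than the proof in \cite{LLM}. For a signal supported on $T_0$, one runs through the competing index sets $T$ of size $s$. If $T\ne T_0$, the spark shows that the columns indexed by $T$ do not span all those indexed by $T_0$, so the signals with a competitor on $T$ form a proper subspace. These subspaces are discarded, and a second use of the spark settles the case $T=T_0$.

\subsection*{Signals with independent entries}
The threshold $s+1<\spark(A)$ also occurs for signals whose entries are linearly independent \emph{vectors}. Metzner and Kapturowski \cite{MK} showed that an interleaved code of minimum distance $d$ corrects $d-2$ linearly independent errors. The counterpart in signal processing is the recovery of jointly sparse vectors of full rank \cite{FB}, \cite{CH}, \cite{DaE}. Davies and Eldar \cite[Section III]{DaE} point out that the same number of measurements appears in that problem and in the generic problem for a single vector. Linear independence over a subfield has also been used, on the side of the matrix, to recover integer signals \cite{FNS}.

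\subsection*{Contribution}
Our observation is that a single generic signal already has linearly independent entries, once $\C$ is regarded as a vector space over the field generated by the entries of $A$. Taking the entries of the signal as basis elements turns the theorem into \eqref{spark} with $\|u\|_0\le1$. The idea that independent entries help belongs to the works just cited. We have not seen it used to prove the almost everywhere theorem, and none of their results is needed below.

\medskip

Section 2 contains the proof. Section 3, which is independent of it, treats the companion theorem of \cite{LLM} on basis pursuit.

\section{Almost Everywhere Uniqueness for $(\ell_0)$}

For $T\subseteq\{1,\dots,N\}$, let $H_T$ be the space of vectors vanishing outside $T$, with its Lebesgue measure. The matrix $A$ is \emph{full-spark} if $\spark(A)=m+1$. In that case the hypothesis below is just $s<m$, so the statement contains both Theorem 2.1 and Theorem 2.5 of \cite{LLM}.

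\begin{theorem}\label{main}
Let $A\in\C^{m\times N}$, let $s<\spark(A)-1$, and let $|T_0|=s$. For almost every $x\in H_{T_0}$, the only $s$-sparse $v$ with $Av=Ax$ is $v=x$. In particular, $x$ is the unique solution of $(\ell_0)$ with $b=Ax$.
\end{theorem}

\begin{proof}
The field $K$ generated by the entries of $A$ is countable. So, outside the countably many hyperplanes $\sum_{j\in T_0}c_jx_j=0$ with $0\neq c\in K^{T_0}$, the entries $x_j$, $j\in T_0$, are linearly independent over $K$.

Fix such an $x$, and let $v$ be $s$-sparse with $Av=Ax$. Extend these entries to a basis $B$ of the $K$-span of all the entries of $x$ and $v$, and expand entry by entry:
\[
x=\sum_{\beta\in B}\beta\,x^{\beta},\qquad v=\sum_{\beta\in B}\beta\,v^{\beta},\qquad x^\beta,v^\beta\in K^N.
\]
Since $A$ has entries in $K$, comparing coefficients of $\beta$ gives $Ax^\beta=Av^\beta$. Now $\|x^\beta\|_0\le1$, because the non-zero entries of $x$ are distinct members of $B$, and $\|v^\beta\|_0\le s$, because $v^\beta$ vanishes wherever $v$ does. As $1+s<\spark(A)$, we get $x^\beta=v^\beta$ for every $\beta$. Hence $x=v$.
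\end{proof}

The second paragraph used neither the size of $T_0$ nor the countability of $K$. It therefore also gives a statement about individual signals, which is the analogue for subfields of $\C$ of the uniqueness in \cite{MK}.

\begin{theorem}\label{explicit}
Suppose that the non-zero entries of $x\in\C^N$ form a linearly independent family over a subfield $K\subseteq\C$ containing the entries of $A$. Then every $v\ne x$ with $Av=Ax$ satisfies $\|v\|_0\ge\spark(A)-1$.
\end{theorem}

\begin{proof}
Otherwise the same comparison of coefficients, with $s=\|v\|_0$ and $T_0$ the support of $x$, gives $v=x$.
\end{proof}

For instance, a vector whose non-zero entries are $\pi,\pi^2,\dots,\pi^s$ is recovered by $(\ell_0)$ under every matrix with algebraic entries and spark greater than $s+1$.

\begin{remark}
The subspace argument can also be written in a paragraph, so the simplification lies in the steps removed more than in the length. There, the exceptional set is built from the competing supports, the spark is needed to prove that this set is null, and identifying the support is a separate step from identifying the values. Here, the exceptional set depends on $A$ only through $K$, and it is null whatever the columns of $A$ may be. The supports of $x$ and $v$ are never compared, and the spark is used once, through its definition. The price is that we discard countably many hyperplanes, where the subspace argument discards finitely many subspaces.

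The basis $B$ has at most $2s$ elements, so no infinite basis is involved. The proof applies unchanged to real signals, since a non-trivial linear equation also cuts out a proper subspace of $\R^{T_0}$.
\end{remark}

\section{Failure of Basis Pursuit over $\R$ and $\C$}

We say that $(\ell_1)$ \emph{fails} at $x$ if $x$ is not its unique solution for $b=Ax$. For real matrices and $\frac m2<s<m$, failure on a set of infinite measure is proved in \cite[Theorem 3.5]{LLM} from the null space property and a characterization of $\ell_1$-minimizers. The complex case is left open there. We argue directly, starting from the usual splitting of a kernel vector that underlies the null space property. Write $z_T$ for the vector equal to $z$ on $T$ and to $0$ elsewhere. In this section all vectors have entries in $\F=\R$ or $\C$.

\begin{theorem}\label{bp}
Let $A\in\F^{m\times N}$ and $\frac m2<s<m<N$. If $\F=\C$, assume also that $N\ge m+2$. Then, for some $T_0$ with $|T_0|=s$, the problem $(\ell_1)$ fails on a subset of $H_{T_0}$ of infinite measure.
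\end{theorem}

\begin{proof}
Failure is invariant under positive scaling, so it suffices to find a non-empty open subset of some $H_{T_0}$ on which $(\ell_1)$ fails. Any $m+1$ columns are dependent, so there is a kernel vector $z\neq0$ with $\|z\|_0\le m+1\le2s$. Let $T_0$ index $s$ of its entries of largest modulus. Then
\begin{equation}\label{split}
\|z_{T_0^c}\|_1\le\|z_{T_0}\|_1,
\end{equation}
and equality forces $z$ to have exactly $m+1=2s$ non-zero entries, all of the same modulus.

If \eqref{split} is strict, then $\|x-z\|_1<\|x\|_1$ at $x=z_{T_0}$, hence on a neighborhood of that point, and we are done. If equality holds and $\F=\R$, then $\|x-z\|_1=\|x\|_1$ on the open set of $x\in H_{T_0}$ with $x_j/z_j>1$ for all $j\in T_0$, and we are done again.

It remains to show that, for $\F=\C$, equality cannot hold for every choice of $z$. Suppose it does. Then there are kernel vectors $z$ and $w$ with supports $\{1,\dots,m+1\}$ and $\{2,\dots,m+2\}$ whose non-zero entries have modulus $1$. Put $p_j=w_j/z_j$ for $j\le m+1$. For each $i\le m+1$, the kernel vector $w-p_iz$ is supported in $\{1,\dots,m+2\}\setminus\{i\}$, and its entry at $m+2$ has modulus $1$. So all its entries on this set have modulus $1$, which gives $|p_j-p_i|=1$ for all $j\neq i$. But $\frac m2<s<m$ implies $m+1\ge4$, and the plane does not contain four points at mutual distance $1$.
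\end{proof}

\begin{remark}
The assumption $N\ge m+2$ cannot be dropped over $\C$. Let $N=m+1=2s\ge4$, and let $\ker A$ be spanned by $\mathbf 1=(1,\dots,1)$. For any $|T_0|=s$, $x\in H_{T_0}$ and $t\in\C$,
\[
\|x-t\mathbf 1\|_1=\sum_{j\in T_0}\bigl(|x_j-t|+|t|\bigr)\ge\|x\|_1 .
\]
Equality with $t\ne0$ requires every $x_j$, $j\in T_0$, to be a positive multiple of $t$. Since $s\ge2$, the vectors $x$ admitting such a $t$ form a null set. For this matrix, complex basis pursuit therefore recovers almost every vector of every $H_{T_0}$ with $|T_0|=s$.
\end{remark}

\end{document}
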